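\documentclass{article}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ta}{\tilde a}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Sharp Mean Field Rates for Environmental Assets\\ under a Power-Mean Global Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $N$-player environmental game of Augeraud, Ghilli, Gozzi and Leocata, each location values the geometric mean of all local stocks, and the payoffs of an explicit equilibrium lie within $O(1/N)$ of the mean field value. We show that for every other power mean this rate can fail, although the Mean Field Game keeps its unique equilibrium and an explicit smooth value.

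Let the mean have order $p\ne0$. Let the locations share their parameters, including the discount rate $\rho$ and the idiosyncratic volatility $\mu>0$, and let depletion rates lie in a fixed, large enough compact interval of $(0,\infty)$. Define $\beta>0$ by $\beta(1+\beta)=2\rho/(p\mu)^2$. From equal initial stocks, the payoffs of every open-loop or closed-loop Nash equilibrium differ from the mean field value by $(K+o(1))r_N$. Here $r_N$ is $N^{-1}$, $N^{-1}\ln N$ or $N^{-\beta}$ according as $\beta>1$, $\beta=1$ or $\beta<1$. The constant $K$ is the same for all equilibria. It is positive if $p<0$, and vanishes for at most one value of the awareness parameter if $p>0$.
\end{abstract}

\tableofcontents

\section{Introduction}

Environmental quality is enjoyed on a global scale and managed by many local authorities. Mean Field Games (MFGs) make such problems tractable by treating each authority as negligible. Countries and regions are not very numerous, so the usefulness of this approximation depends on how fast its error decays with their number $N$.

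Augeraud, Ghilli, Gozzi and Leocata \cite{AGGL} give a model in which the error decays quickly. The local stocks are controlled geometric Brownian motions, utility is logarithmic, and each player values a global index, the geometric mean of the stocks. For identical locations, the payoffs of an explicit closed-loop equilibrium converge at rate $1/N$, whatever the discount rate \cite[Theorem 7.4]{AGGL}.

Our goal is to determine how far this result extends in two directions: (1) from the geometric mean to the power mean of order $p$, and (2) from one equilibrium to all of them. Power means are a standard way of aggregating contributions to a public good \cite{Cornes}. The arithmetic mean ($p=1$) suits total biomass, while the harmonic mean ($p=-1$) stresses the most degraded sites. The choice of $p$ has no effect on the mean field equilibrium. We show that it changes the order of the error.

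\medskip

We first recall what is known on convergence. On a finite horizon, a sufficiently regular solution of the master equation gives the rate $1/N$ for the Nash system \cite{CDLL}, and limits of arbitrary closed-loop equilibria are identified, without a rate, in \cite{Lacker}. On an infinite horizon, upper bounds for open-loop equilibria of displacement monotone games are proved in \cite{JT} for discounted costs and in \cite{TZ} for ergodic costs. Ergodic equilibria with memory need not converge to the MFG \cite{CR}. For cooperative problems, \cite{DDJ} gives examples of slow convergence, and \cite{MP} proves an upper bound whose exponent depends on the discount factor. We know of no earlier result giving an exact discount-dependent exponent, and the leading constant, for all equilibria of a game.

The uncontrolled side of our problem is classical. The average of $N$ geometric Brownian motions stops following its expectation after a time of order $\ln N$. This is the transition of the random energy model \cite{Derrida,BBM,PK}. A geometric Brownian motion observed at an exponential time has a Pareto tail \cite{Reed}, and Pareto tails slow down aggregation \cite{Gabaix}. Our exponent comes from this tail. The new point is to control the players, who react to their own size and to the history of everyone else.

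\medskip

We now describe the results. The locations share their parameters, with discount rate $\rho$ and idiosyncratic volatility $\mu>0$. They choose depletion rates in a fixed compact interval satisfying \eqref{eq:A} below. For $p\neq0$ and equal initial stocks, every player in every Nash equilibrium obtains the mean field value plus $(K+o(1))r_N$, where
\begin{equation}\label{eq:rN}
r_N=\begin{cases}N^{-1}&\text{if }\rho>p^2\mu^2,\\ N^{-1}\ln N&\text{if }\rho=p^2\mu^2,\\ N^{-\beta}&\text{if }\rho<p^2\mu^2,\end{cases}
\qquad\qquad \beta=\sqrt{\frac14+\frac{2\rho}{p^2\mu^2}}-\frac12 .
\end{equation}
This covers open-loop equilibria and closed-loop equilibria with memory, and requires neither symmetry nor uniqueness of the equilibrium. The constant $K$ is nonzero, except possibly for one value of the awareness parameter when $p>0$. The total discounted squared distance of the strategies from the mean field strategy has exact order $r_N$ without exception. Theorem~\ref{thm:main} also allows unequal initial stocks, provided that the largest initial share of the index tends to zero.

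Hence, for each $p\ne0$, every exponent in $(0,1)$ occurs. The parameters need not be extreme. For $p=\pm1$, the values $\mu=0.2$, $\rho=0.015$ give $N^{-1/2}$, and $\mu=0.4$, $\rho=0.025$ give $N^{-1/4}$.

The intuition is that one location may come, by chance, to carry a fixed fraction of the index. It then internalizes part of the externality and conserves more. When $\beta<1$ this rare event outweighs ordinary sampling fluctuations. We prove that every equilibrium agrees, to leading order, with the solution of a one-dimensional control problem for such a location.

The proof borrows three ideas. Incentives are read from the martingale part of continuation values, as in \cite{Sannikov}. Under independent noise, few players can have much influence on a common outcome \cite{FLP,SW}. Quadratic terms are removed by the exponential transform used for backward equations \cite{Kobylanski}.

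\bigskip

\noindent Section~\ref{sec:model} sets out the model, and Section~\ref{sec:one} studies the one-dimensional problem. Sections~\ref{sec:cl} and~\ref{sec:ol} treat closed-loop and open-loop equilibria. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:end} lists open questions. All proofs are collected in the Appendix.

\section{The model: a game with a power-mean index}\label{sec:model}

There are $N\ge2$ locations. As in \cite{AGGL}, player $i$ chooses the depletion rate $\alpha_i$ of a stock
\begin{equation}\label{eq:state}
dQ_i=Q_i\big[(\gamma-\alpha_i)\,dt+\mu\,dW^i+\nu\,dB\big],\qquad Q_i(0)=q_i>0,
\end{equation}
where $W^1,\dots,W^N,B$ are independent Brownian motions. She maximizes
\[
J_i=\E\int_0^\infty e^{-\rho t}\ln\big(\alpha_iQ_i^{1+\theta}\widetilde Q_p^{\,\eta}\big)\,dt,
\qquad \widetilde Q_p=\Big(\frac1N\sum_{j=1}^NQ_j^p\Big)^{1/p}.
\]
The parameter $\eta$ measures global awareness. Throughout, $\gamma,\mu,\rho,\theta,\eta>0$, $\nu\ge0$ and $p\in\R\setminus\{0\}$ are fixed. The index of \cite{AGGL} is the limit $p\to0$. We set
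\[
\kappa=\frac{1+\theta}\rho,\qquad b=\frac\eta\rho,\qquad c=\frac{bp\mu^2}2,\qquad\sigma=|p|\mu,\qquad
\alpha^*=\frac1\kappa,\qquad\alpha_{SP}=\frac1{\kappa+b}.
\]
The last two numbers are the mean field rate and the planner's rate of \cite{AGGL}. Depletion rates take values in a fixed interval
\begin{equation}\label{eq:A}
A=[\underline\alpha,\overline\alpha],\qquad 0<\underline\alpha\le\alpha_{SP}<\alpha^*\le\overline\alpha<\infty .
\end{equation}
Constants $C$ may depend on these data and may change from line to line. They never depend on $N$, on the initial stocks or on the strategies.

\subsection{Equilibria and the mean field value}

\begin{definition}
An open-loop strategy is an $A$-valued process that is progressively measurable for the filtration of $(W^1,\dots,W^N,B)$. A closed-loop strategy is an $A$-valued progressively measurable functional of the path of $(Q_1,\dots,Q_N,B)$. In either class, a profile is a Nash equilibrium from the given initial stocks if no player can raise her payoff by changing only her own strategy within the class.
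\end{definition}

In the closed-loop case, \eqref{eq:state} is solved in the weak sense by Girsanov's theorem. The laws induced by different profiles are equivalent up to each finite time, and martingales are stochastic integrals with respect to $(W^1,\dots,W^N,B)$. See \cite{CTZ} for this construction on an infinite horizon.

We call $a_i=\alpha^*-\alpha_i\in I:=\alpha^*-A$ the \emph{effort} of player $i$. The drift of $\ln Q_i$ is $g+a_i$, where $g=\gamma-\alpha^*-(\mu^2+\nu^2)/2$. The net private cost of effort is
\[
\ell(a)=-\kappa a-\ln(1-\kappa a),\qquad \ell(0)=\ell'(0)=0,\qquad \overline\alpha^{\,-2}\le\ell''\le\underline\alpha^{-2}\ \text{ on }I .
\]
Let $\ell^*(x)=\max_{a\in I}\{xa-\ell(a)\}$. The maximizer $\hat a(x)=(\ell^*)'(x)$ is Lipschitz in $x$. By \eqref{eq:A},
\begin{equation}\label{eq:ahat}
\hat a(x)=\frac1\kappa-\frac1{\kappa+x}\quad\text{and}\quad\ell'(\hat a(x))=x\qquad\text{for }0\le x\le b .
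\end{equation}
For a process $f$ and a stopping time $\tau\le\infty$ we write
\[
\av{f}_\tau=\E\int_\tau^\infty e^{-\rho t}f(t)\,dt,\qquad\av f=\av f_0 .
\]

In the MFG the index is $\E[Q(t)^p\mid B]^{1/p}$, and the representative player takes it as given. Integration by parts shows that her payoff is a constant minus $\av{\ell(a)}$. The unique equilibrium is therefore $\alpha\equiv\alpha^*$. The logarithm of the index then has drift $g+p\mu^2/2$. For an own stock $q$ and a population law $m$ with compact support in $(0,\infty)$, the value is
\[
U(q,m)=\kappa\ln q+\frac bp\ln\int x^p\,m(dx)+\frac{\ln\alpha^*+(\kappa+b)g+c}{\rho}.
\]
We shall compare $J_i$ with $U_i:=U\big(q_i,\frac1N\sum_j\delta_{q_j}\big)$.

\subsection{Shares and two technical lemmas}

Define the share of location $j$ in the index, its log-odds, and the Herfindahl index by
\[
s_j=\frac{Q_j^p}{\sum_kQ_k^p},\qquad z_j=\ln\frac{s_j}{1-s_j},\qquad H=\sum_js_j^2 .
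\]
Thus $s_j=s(z_j)$, where $s(z)=e^z/(1+e^z)$. The population outside $j$ is described by
\[
s_{jk}=\frac{s_k}{1-s_j}\ \ (k\ne j),\qquad H_j=\sum_{k\ne j}s_{jk}^2,\qquad\bar a_j=\sum_{k\neq j}s_{jk}a_k,\qquad\chi_j=|\bar a_j|+H_j .
\]
These four quantities are bounded and involve neither $Q_j$ nor $a_j$. The last one measures how far the other locations are from behaving as a mean field. For a function $u$ on $\R$, put
\[
\cL_u\varphi=\tfrac{\sigma^2}2(\varphi''-\varphi')+pu\varphi' .
\]

\begin{lemma}\label{lem:rewrite}
For every profile,
\begin{equation}\label{eq:payoff}
J_i-U_i=\Big\langle\sum_jh_j-\ell(a_i)\Big\rangle,\qquad h_j:=bs_ja_j-cs_j^2,
\end{equation}
and
\begin{equation}\label{eq:z}
dz_j=\Big[p(a_j-\bar a_j)-\tfrac{\sigma^2}2(1-H_j)\Big]dt+p\mu\Big(dW^j-\sum_{k\ne j}s_{jk}\,dW^k\Big).
\end{equation}
For $\varphi\in C^2(\R)$, the drift of $\varphi(z_j)$ is $\cL_0\varphi(z_j)+pa_j\varphi'(z_j)+\cE_j\varphi$, where
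\begin{equation}\label{eq:E}
\cE_j\varphi=-p\bar a_j\varphi'(z_j)+\tfrac{\sigma^2}2H_j(\varphi'+\varphi'')(z_j),\qquad|\cE_j\varphi|\le C\chi_j(|\varphi'|+|\varphi''|)(z_j).
\end{equation}
\end{lemma}

For a bounded progressively measurable $f$, let $\cR f$ be the continuous version of its continuation value $\E\big[\int_t^\infty e^{-\rho(t'-t)}f(t')\,dt'\,\big|\,\mathcal F_t\big]$.

\begin{lemma}\label{lem:energy}
There are progressively measurable processes $\zeta_j[f]$, linear in $f$, such that
\[
d\cR f=(\rho\cR f-f)\,dt+\mu\sum_{j=1}^N\zeta_j[f]\,dW^j+\zeta_0[f]\,dB .
\]
For every stopping time $\tau$,
\begin{equation}\label{eq:energy}
\Big\langle\frac\rho2(\cR f)^2+\mu^2\sum_{j=1}^N\zeta_j[f]^2\Big\rangle_\tau\le\frac2\rho\av{f^2}_\tau .
\end{equation}
\end{lemma}

The process $\zeta_j[f]$ is the influence of location $j$ on the future of $f$. The sum of the squared influences is bounded with no factor $N$.

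\section{One location against the mean field}\label{sec:one}

Setting $\chi_i=0$ in Lemma~\ref{lem:rewrite} leads to the control problem
\begin{equation}\label{eq:v}
v(z)=\sup_{a(\cdot)\in I}\av{b\,s(Z)a-c\,s(Z)^2-\ell(a)},\qquad dZ=\big(pa-\tfrac{\sigma^2}2\big)dt+\sigma\,dW,\quad Z(0)=z .
\end{equation}
We need its behaviour for small shares, that is, as $z\to-\infty$. The number $\beta$ in \eqref{eq:rN} satisfies $\sigma^2\beta(1+\beta)=2\rho$, so $e^{(1+\beta)z}$ and $e^{-\beta z}$ solve $\cL_0\varphi=\rho\varphi$. Put
\[
\psi(x)=\begin{cases}x^2&\text{if }\beta>1,\\ x^2\ln(1/x)&\text{if }\beta=1,\\ x^{1+\beta}&\text{if }\beta<1,\end{cases}
\qquad\qquad d_\beta=\begin{cases}1/(\rho-\sigma^2)&\text{if }\beta>1,\\ 2/(3\sigma^2)&\text{if }\beta=1.\end{cases}
\]
Fix $\eps\in(0,1)$ such that
\begin{equation}\label{eq:eps}
2\eps>\min(\beta,1),\qquad\sigma^2\eps(1+\eps)<\rho .
\end{equation}
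This is possible because the second inequality holds at $\eps=\min(\beta,1)/2$.

For bounded Lipschitz functions $u$ and $\phi$, let $G_u\phi$ be the bounded solution of $(\rho-\cL_u)\varphi=\phi$. Equivalently, $G_u\phi(z)=\av{\phi(Z^u)}$, where $Z^u$ is the diffusion with generator $\cL_u$ started at $z$.

\begin{lemma}\label{lem:ode}
Let $u,\phi$ be Lipschitz, with $u/s$ and $\phi/s^2$ bounded, and let $\varphi=G_u\phi$.
\begin{enumerate}
\item[(i)] The function $(|\varphi|+|\varphi'|+|\varphi''|)/s^{1+\eps}$ is bounded.
\item[(ii)] If $\phi/s^2\to\phi_0$ at $-\infty$, then $\Lambda_u(\phi):=\lim_{z\to-\infty}\varphi(z)/\psi(s(z))$ exists. It equals $d_\beta\phi_0$ if $\beta\ge1$. If $\beta<1$, then
\begin{equation}\label{eq:Lambda}
\Lambda_u(\phi)=\frac{2}{\sigma^2(1+2\beta)}\int_\R e^{-(1+\beta)z}(\phi+pu\varphi')(z)\,dz,
\end{equation}
and this number is positive whenever $\phi\ge0$ and $\phi\not\equiv0$.
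\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:one}
The function $v$ is smooth and is the same for all $A$ satisfying \eqref{eq:A}. Put
\[
\lambda=bs+pv',\qquad a^\circ=\hat a(\lambda),\qquad\phi^\circ=bsa^\circ-cs^2,\qquad w=G_{a^\circ}\phi^\circ .
\]
Then $0<\lambda<b$, $\lambda(-\infty)=0$, $\lambda(+\infty)=b$, and
\begin{equation}\label{eq:hjb}
\rho v=\cL_0v+\lambda a^\circ-\ell(a^\circ)-cs^2,\qquad(\rho-\cL_{a^\circ})\lambda=\eta s .
\end{equation}
Moreover $a^\circ/s\to b/\kappa^2$ at $-\infty$, and
\begin{equation}\label{eq:bounds}
a^\circ+|\lambda'|+|\lambda''|\le Cs,\qquad|v'|+|v''|+|w'|+|w''|\le Cs^{1+\eps}.
\end{equation}
\end{proposition}

The optimal depletion rate in \eqref{eq:v} is $1/(\kappa+\lambda)$. It tends to $\alpha^*$ when the location is negligible and to $\alpha_{SP}$ when it carries the whole index. The function $w$ is the effect of this location on the payoff of each of the others. The two constants of the main theorem are
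\[
K=\Lambda_{a^\circ}(\phi^\circ),\qquad L=\Lambda_{a^\circ}(\ell(a^\circ)).
\]

\begin{proposition}\label{prop:K}
If $\beta\ge1$, then $K=d_\beta(b^2/\kappa^2-c)$ and $L=d_\beta b^2/(2\kappa^2)$. If $\beta<1$, then
\[
K>K_0:=-\frac{\eta}{\rho p}\,\frac{\pi\beta}{(1+2\beta)\sin\pi\beta}.
\]
In all cases $L>0$, and $K/\eta$ is strictly increasing in $\eta$. In particular, $K>0$ if $p<0$, and $K$ vanishes for at most one value of $\eta$ if $p>0$.
\end{proposition}

The number $K_0$ is what the definition of $K$ gives with zero effort. The difference $K-K_0$ is the benefit that everyone draws from the conservation effort of a dominant location.

To compare the game with \eqref{eq:v}, we introduce
\[
\ta_j=a_j-a^\circ(z_j),\qquad T=\sum_js_j^{1+\eps}\chi_j\le C .
\]
We write $|a|$ and $|\ta|$ for Euclidean norms in $\R^N$.

\begin{lemma}\label{lem:dec}
For every profile and every $\varphi\in C_b^2(\R)$,
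\begin{equation}\label{eq:dynkin}
\cR\big[(\rho\varphi-\cL_{a^\circ}\varphi)(z_j)\big]=\varphi(z_j)+\cR\big[p\ta_j\varphi'(z_j)+\cE_j\varphi\big].
\end{equation}
Moreover,
\begin{equation}\label{eq:dec}
J_i-U_i=v(z_i(0))+\av{f_i-D_i},
\end{equation}
where
\[
f_i=\cE_iv+\sum_{j\ne i}h_j,\qquad D_i=\ell(a_i)-\ell(a^\circ(z_i))-\lambda(z_i)\ta_i .
\]
These processes satisfy $|f_i|\le C\chi_i$ and $\ta_i^2/(2\overline\alpha^2)\le D_i\le C$.
\end{lemma}

\section{Closed-loop equilibria of the game}\label{sec:cl}

By \eqref{eq:dec}, a player departs from the feedback $a^\circ$ only in order to affect $f_i$. In closed loop she can do so through the reactions of the others, which may depend on the whole history. The next result limits this effect.

\begin{thm}\label{thm:cl}
For every $N$ there is a stationary feedback profile that is a closed-loop equilibrium from all initial stocks. Every closed-loop equilibrium satisfies
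\begin{equation}\label{eq:E1}
\av{|\ta|^2}\le C\Big\langle\sum_js_j\ta_j^2+T\Big\rangle
\end{equation}
and, for every player $i$ and stopping time $\tau$,
\begin{equation}\label{eq:E2}
\av{\ta_i^2}_\tau\le C\av{\chi_i}_\tau .
\end{equation}
\end{thm}

The first estimate controls the small locations collectively, since their terms on the right can be absorbed on the left. The second controls a single large location, as long as the others form a mean field.

\section{Open-loop equilibria of the game}\label{sec:ol}

In open loop the other players do not react, and the same estimates have a shorter proof.

\begin{thm}\label{thm:ol}
For every $N$ and all initial stocks there is an open-loop equilibrium. Every open-loop equilibrium satisfies \eqref{eq:E1} and \eqref{eq:E2}.
\end{thm}

From here on, the equilibrium property is used only through these two estimates.

\section{On the distance from the Mean Field Game for large $N$}\label{sec:main}

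Consider any sequence of games whose initial shares $\omega_j=q_j^p/\sum_kq_k^p$ satisfy
\begin{equation}\label{eq:small}
\max_j\omega_j\to0 .
\end{equation}
This forces $N\to\infty$. All limits are taken along the sequence, and we put
\[
r=\sum_j\psi(\omega_j).
\]
The term $T$ matters only when two locations are large at once. The next lemma shows that this is of lower order, even if the players try to bring it about.

\begin{lemma}\label{lem:two}
Under \eqref{eq:small}, arbitrary open-loop or closed-loop profiles satisfy
\[
\av T=o(S),\qquad\text{where }S:=r+\av{H+|a|^2}.
\]
\end{lemma}

\begin{thm}\label{thm:main}
Let the parameters be fixed as in Section~\ref{sec:model}, and assume \eqref{eq:A} and \eqref{eq:small}. In each game choose any open-loop or closed-loop Nash equilibrium. Then
\begin{align}
\sum_i\av{\big(a_i-a^\circ(z_i)\big)^2}&=o(r),\label{eq:Ma}\\
\sum_i\big|\av{\ell(a_i)}-L\psi(\omega_i)\big|&=o(r),\label{eq:Mb}\\
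\max_i\big|J_i-U_i-Kr+L\psi(\omega_i)\big|&=o(r).\label{eq:Mc}
\end{align}
In particular, $C^{-1}r\le\sum_i\av{(\alpha_i-\alpha^*)^2}\le Cr$ eventually along the sequence.
\end{thm}

Part (ii) of the next corollary uses the same measure of error as \cite[Theorem 7.4]{AGGL}.

\begin{corollary}\label{cor:rate}
Assume \eqref{eq:A}.
\begin{enumerate}
\item[(i)] For equal initial stocks, $J_i-U_i=(K+o(1))r_N$, with $r_N$ as in \eqref{eq:rN}, uniformly over players and equilibria.
\item[(ii)] Let $\rho<p^2\mu^2$, and let $m$ be a probability measure with compact support in $(0,\infty)$. Choose an equilibrium for each vector of initial stocks, with measurable payoffs, and put $w^{N,i}(q_i,m)=\int J_i\prod_{j\ne i}m(dq_j)$. Then
\[
\lim_{N\to\infty}N^\beta\int\big|w^{N,i}(q,m)-U(q,m)\big|\,m(dq)
=|K|\,\frac{\int x^{p(1+\beta)}\,m(dx)}{\big(\int x^p\,m(dx)\big)^{1+\beta}} .
\]
\end{enumerate}
\end{corollary}

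We add four comments. First, the payoffs of any two equilibria, open-loop or closed-loop, differ by $o(r)$. In the setting of the corollary with $K\neq0$, they are thus much closer to each other than to the MFG. No selection among equilibria restores the rate $1/N$ when $\rho\le p^2\mu^2$.

Second, at $p=0$ the equilibrium $\alpha_i=\rho/(1+\theta+\eta/N)$ of \cite{AGGL} has effort $a=\hat a(b/N)$. Its error is $(ba-\ell(a))/\rho\sim b^2/(\rho\kappa^2N)$, in agreement with the limit of $K$ as $p\to0$. The geometric mean is special because its shares are frozen at $1/N$.

Third, the theorem identifies the relevant measure of spatial inequality. For $\beta>1$, $r$ is the initial Herfindahl index. For $\beta<1$, $r=N_{\rm eff}^{-\beta}$, where $N_{\rm eff}=(\sum_j\omega_j^{1+\beta})^{-1/\beta}$ is Hill's diversity number of order $1+\beta$ \cite{Hill}.

Fourth, a flat tax $\tau_0\alpha_i$, as in \cite[Section 6]{AGGL}, has the same effect on incentives as raising $\theta$ by $\rho\tau_0$. As long as \eqref{eq:A} holds for the new value of $\theta$, the tax changes $K$ and $L$ but not $\beta$.

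\section{Conclusion}\label{sec:end}

For identical parameters and depletion rates satisfying \eqref{eq:A}, we have found the first-order error of the mean field approximation for every power mean with $p\neq0$ and every Nash equilibrium. From equal stocks, and apart from at most one value of $\eta$ when $p>0$, payoffs converge at rate $1/N$ if and only if $\rho>p^2\mu^2$. Below this threshold the rate is $N^{-\beta}$, and the constant is set by a location of non-negligible size.

Our constants depend on $A$, and we make no claim for unbounded depletion rates. Two natural extensions remain open. One is to let regeneration rates and volatilities differ across locations. The other is the weakest-link index $\min_jQ_j$, which corresponds to $p\to-\infty$ and hence to $\beta\to0$.

\section*{Appendix}

We use the following standard fact \cite{Krylov,GT}. Consider a discounted control problem on $\R^d$ with constant nondegenerate diffusion matrix and a drift that is an affine function of the control alone. Suppose that the control set is compact and convex, and that the reward is smooth and bounded with bounded derivatives. Then the value function is the unique $C_b^2$ solution of the Hamilton--Jacobi--Bellman (HJB) equation. If the reward is uniformly concave in the control, the maximizer of the Hamiltonian is a Lipschitz optimal feedback.

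\subsection*{Proof of Lemma \ref{lem:rewrite}}

It\^o's formula gives
\[
d\ln\widetilde Q_p=\Big[g+\sum_js_ja_j+\frac{p\mu^2}2(1-H)\Big]dt+\mu\sum_js_j\,dW^j+\nu\,dB .
\]
An It\^o process $Y$ with bounded coefficients and drift $y$ satisfies
\begin{equation}\label{eq:parts}
\rho\av Y=Y(0)+\av y .
\end{equation}
Apply this to $\ln Q_i$ and to $\ln\widetilde Q_p$, and use $\ln\alpha_i+\kappa a_i=\ln\alpha^*-\ell(a_i)$. This gives \eqref{eq:payoff}.

Since $z_j=p\ln Q_j-\ln\sum_{k\ne j}Q_k^p$, the same It\^o computation for the locations $k\neq j$ gives \eqref{eq:z}. The quadratic variation of $z_j$ has density $\sigma^2(1+H_j)$, and \eqref{eq:E} follows. \qed

\subsection*{Proof of Lemma \ref{lem:energy}}

Let $Y=\cR f$. The process $e^{-\rho t}Y(t)+\int_0^te^{-\rho t'}f\,dt'$ is a bounded martingale. Its representation defines the $\zeta_j[f]$, which are square integrable on finite horizons. Apply It\^o's formula to $e^{-\rho t}Y^2$ on $[\tau\wedge n,n]$ and let $n\to\infty$. Dropping the nonnegative terms in $Y(\tau)^2$ and $\zeta_0^2$, we get
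\[
\Big\langle\rho Y^2+\mu^2\sum_{j=1}^N\zeta_j[f]^2\Big\rangle_\tau\le2\av{Yf}_\tau\le\Big\langle\frac\rho2Y^2+\frac2\rho f^2\Big\rangle_\tau .
\]
This is \eqref{eq:energy}. \qed

\subsection*{Proof of Lemma \ref{lem:ode}}

We use two facts about $C^2$ functions $y$, valid for bounded $u$. The first is comparison: if $y$ is bounded on $(-\infty,z_0]$, $(\rho-\cL_u)y\ge0$ there, and $y(z_0)\ge0$, then $y\ge0$ there. To see it, add $\delta e^{-kz}$, which is a supersolution for small $k>0$, exclude a negative minimum, and let $\delta\downarrow0$. The second is the interior estimate
\begin{equation}\label{eq:interior}
|y'(z)|+|y''(z)|\le C\sup_{[z-1,z+1]}\big(|y|+|(\rho-\cL_u)y|\big).
\end{equation}
Note that $s\le e\,s(z)$ on $[z-1,z+1]$.

(i) By \eqref{eq:eps} and $u(-\infty)=0$, we have $(\rho-\cL_u)e^{(1+\eps)z}\ge\frac\rho4e^{(1+\eps)z}$ near $-\infty$. Since $\phi=O(e^{2z})$ and $\eps<1$, comparison gives $\varphi=O(e^{(1+\eps)z})$ there. As $\varphi$ is bounded, so is $\varphi/s^{1+\eps}$. Now use \eqref{eq:interior}.

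(ii) Let $\tilde\phi=\phi+pu\varphi'$. By (i), both $\tilde\phi$ and $e^{-2z}\tilde\phi$ are bounded, and the latter tends to $\phi_0$ at $-\infty$. Since $\varphi$ is the bounded solution of $(\rho-\cL_0)\varphi=\tilde\phi$,
\[
\varphi(z)=\frac2{\sigma^2(1+2\beta)}\left[\int_z^\infty e^{(1+\beta)(z-x)}\tilde\phi(x)\,dx+\int_{-\infty}^ze^{-\beta(z-x)}\tilde\phi(x)\,dx\right].
\]
As $z\to-\infty$, the second integral is $(\phi_0+o(1))e^{2z}/(\beta+2)$. The first is $(\phi_0+o(1))e^{2z}/(\beta-1)$ if $\beta>1$, and $(\phi_0+o(1))|z|e^{2z}$ if $\beta=1$. Since $\sigma^2(\beta-1)(\beta+2)=2(\rho-\sigma^2)$, the limit is $d_\beta\phi_0$ in both cases. If $\beta<1$, then $e^{-(1+\beta)x}\tilde\phi(x)$ is integrable on $\R$, which gives \eqref{eq:Lambda}.

Finally, let $\beta<1$, $\phi\ge0$ and $\phi\not\equiv0$. Then $\varphi>0$ everywhere, because $Z^u$ is nondegenerate. The function $y=e^{(1+\beta)z}+e^{2z}$ satisfies
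\[
(\rho-\cL_u)y=(\rho-\sigma^2)e^{2z}+O(e^{(2+\beta)z})\le0
\]
on some half-line $(-\infty,z_0]$, because $\rho<\sigma^2$. Comparison gives $\varphi\ge\varphi(z_0)y/y(z_0)$ there. Hence $\Lambda_u(\phi)>0$. \qed

\subsection*{Proof of Proposition \ref{prop:one}}

The value $v$ is the $C_b^2$ solution of $\rho v=\cL_0v+\ell^*(bs+pv')-cs^2$. This is the first equation in \eqref{eq:hjb}. Let $F(z)=\ln(1+e^z)$, so that $F'=s$ and $\cL_0F=-\sigma^2s^2/2$. Put $V=v+\frac bpF$. Then $\lambda=pV'$, and by \eqref{eq:parts}
\begin{equation}\label{eq:V}
V(z)=\sup_a\Big\langle\frac\eta pF(Z)-\ell(a)\Big\rangle,\qquad\rho V=\cL_0V+\ell^*(pV')+\frac\eta pF .
\end{equation}
Use the same control process from two initial points. As $0\le F'\le1$, this gives $0\le\lambda\le b$, for either sign of $p$. By \eqref{eq:ahat}, $\hat a(\lambda)$ is then the unconstrained maximizer. So $v$ is smooth, and it solves the HJB equation for every admissible $A$.

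Differentiating \eqref{eq:V} gives the second equation in \eqref{eq:hjb}. Since $\lambda$ and $\lambda'$ are bounded, $a^\circ$ is Lipschitz and $\lambda=\eta G_{a^\circ}s$. This implies $0<\lambda<b$. The limits of $\lambda$ at $\pm\infty$ follow by dominated convergence, since the drift of $Z^{a^\circ}$ is bounded.

In particular $a^\circ(-\infty)=0$, so near $-\infty$
\[
(\rho-\cL_{a^\circ})e^z=(\rho-pa^\circ)e^z\ge\rho s/2 .
\]
Comparison yields $\lambda\le Cs$, and \eqref{eq:interior} gives the first bound in \eqref{eq:bounds}. Lemma~\ref{lem:ode}(i) now applies to $w$ and to $v=G_{a^\circ}(\phi^\circ-\ell(a^\circ))$, and gives the second bound. Finally, $\lambda/s=b+pv'/s\to b$ at $-\infty$, and $\hat a(x)\sim x/\kappa^2$ as $x\downarrow0$. \qed

\subsection*{Proof of Proposition \ref{prop:K}}

At $-\infty$ we have $\phi^\circ/s^2\to b^2/\kappa^2-c$. Since $\ell''(0)=\kappa^2$, also $\ell(a^\circ)/s^2\to b^2/(2\kappa^2)$. For $\beta\ge1$, all claims follow from Lemma~\ref{lem:ode}(ii). Let $\beta<1$. The same lemma gives $L>0$.

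Let $u$ be Lipschitz, with $u/s$ bounded and convergent at $-\infty$. Put
\[
y_u=G_u\big(su-\tfrac{p\mu^2}2s^2\big),\qquad k(u)=\Lambda_u\big(su-\tfrac{p\mu^2}2s^2\big),
\]
so that $K=b\,k(a^\circ)$. We claim that
\begin{equation}\label{eq:mono}
u_1\le u_2,\quad u_1\not\equiv u_2\qquad\Longrightarrow\qquad k(u_1)<k(u_2).
\end{equation}
By \eqref{eq:parts}, $F+py_u=\rho\av{F(Z^u)}$. The right side is strictly increasing in the initial point, since solutions driven by the same noise stay strictly ordered. So $s+py_u'$ is nonnegative and vanishes identically on no interval. Moreover,
\[
(\rho-\cL_{u_2})(y_{u_2}-y_{u_1})=(u_2-u_1)(s+py_{u_1}').
\]
The right side is nonnegative and not identically zero. By Lemma~\ref{lem:ode}(i) it meets the hypotheses of Lemma~\ref{lem:ode}(ii), which proves \eqref{eq:mono}.

Take $u_1=0$ and $u_2=a^\circ$. We have
\[
\int_\R e^{-(1+\beta)z}s^2\,dz=\int_0^\infty\frac{x^{-\beta}}{(1+x)^2}\,dx=\frac{\pi\beta}{\sin\pi\beta}.
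\]
So \eqref{eq:Lambda} gives $b\,k(0)=K_0$, and hence $K>K_0$.

Now let $\eta_1<\eta_2$, and take $A$ admissible for both. By \eqref{eq:V}, the function $y=p(V_2-V_1)$ solves
\[
(\rho-\cL_u)y=(\eta_2-\eta_1)F,\qquad u=\int_0^1\hat a\big(\lambda_1+x(\lambda_2-\lambda_1)\big)\,dx .
\]
Here $u$ is bounded and Lipschitz, and $y',y''$ are bounded. By \eqref{eq:parts}, $y=(\eta_2-\eta_1)\av{F(Z^u)}$, which is strictly increasing. Since $y'=\lambda_2-\lambda_1$, we get $a_1^\circ\le a_2^\circ$ and $a_1^\circ\not\equiv a_2^\circ$. The functional $k$ does not depend on $\eta$, so \eqref{eq:mono} shows that $K/\eta=k(a^\circ)/\rho$ is strictly increasing. \qed

\subsection*{Proof of Lemma \ref{lem:dec}}

By Lemma~\ref{lem:rewrite}, the drift of $\varphi(z_j)$ is $\cL_{a^\circ}\varphi(z_j)+p\ta_j\varphi'(z_j)+\cE_j\varphi$. It\^o's formula for $e^{-\rho t}\varphi(z_j)$ gives \eqref{eq:dynkin}. For $\varphi=v$ at time $0$ it reads
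\[
v(z_i(0))=\av{\phi^\circ(z_i)-\ell(a^\circ(z_i))-p\ta_iv'(z_i)-\cE_iv}.
\]
Subtract this from \eqref{eq:payoff} and use $h_i=\phi^\circ(z_i)+bs_i\ta_i$ to obtain \eqref{eq:dec}. The bound on $f_i$ follows from \eqref{eq:E} and
\[
\sum_{j\ne i}h_j=b(1-s_i)\bar a_i-c(1-s_i)^2H_i .
\]
The bounds on $D_i$ follow from $\lambda=\ell'(a^\circ)$ and the bounds on $\ell''$. \qed

\subsection*{Proof of Theorem \ref{thm:cl}}

\emph{Step 1: existence.} Results of this kind are classical \cite{BG}, and we include a short proof. In the variables $x_j=\ln q_j$, the generator under efforts $a$ is
\[
\mathcal A^a=\frac{\mu^2}2\Delta+\frac{\nu^2}2\sum_{j,k}\partial_{jk}+\sum_j(g+a_j)\partial_j .
\]
Given $y\in C_b^{1,1/2}(\R^N;\R^N)$, set $a_j=\hat a(bs_j+\partial_jy_j)$. Let $\tilde y_i$ be the bounded solution of
\[
(\rho-\mathcal A^a)\tilde y_i=\sum_jh_j-\ell(a_i).
\]
The coefficients and the right side are bounded independently of $y$. The maximum principle and interior $W^{2,2N}$ estimates \cite[Theorem 9.11]{GT} therefore place $\tilde y$ in a fixed closed ball of $C_b^{1,1/2}$, whose radius may depend on $N$.

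This ball is convex and compact in $C^1_{\rm loc}$. The map $y\mapsto\tilde y$ is continuous on it, by these estimates and uniqueness of bounded solutions. The Schauder--Tychonoff theorem gives a fixed point. It is $C^2$ because the coefficients are H\"older continuous. Each $y_i$ solves the HJB equation of player $i$ against the feedbacks of the others. It\^o's formula and \eqref{eq:payoff} show that no closed-loop deviation is profitable.

\smallskip
\emph{Step 2: a pointwise incentive condition.} Fix any closed-loop equilibrium, and compute $\cR$ and $\zeta_j$ under its law. Let $Y=\cR[f_i-D_i]$ and $\zeta=\zeta_i[f_i-D_i]$. Choose a version of $\zeta$ that is a progressively measurable functional of the path.

Let player $i$ deviate to the effort $a_i'$ equal to $a^\circ(z_i)$ on $\{D_i>\zeta\ta_i\}$ and to $a_i$ elsewhere. Let $D_i'$ be the corresponding value of $D_i$. The path functional $f_i$ is unchanged. Under the new law, $\mu W^i$ acquires the drift $a_i'-a_i$. Hence the bounded process
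\[
e^{-\rho t}Y(t)+\int_0^te^{-\rho t'}(f_i-D_i')\,dt'
\]
has drift
\[
e^{-\rho t}\big(D_i-D_i'+\zeta(a_i'-a_i)\big)=e^{-\rho t}(D_i-\zeta\ta_i)^+ .
\]
By localization and \eqref{eq:dec}, the expected integral of this drift is the gain from the deviation. It must therefore vanish. The two laws are locally equivalent, so $D_i\le\zeta\ta_i$ almost everywhere under the equilibrium law. Since $\ta_i^2\le2\overline\alpha^2D_i$,
\begin{equation}\label{eq:IC}
D_i\le2\overline\alpha^2\zeta^2\le4\overline\alpha^2\big(\zeta_i[f_i]^2+\zeta_i[D_i]^2\big).
\end{equation}

\smallskip
\emph{Step 3: proof of \eqref{eq:E2}.} Let $y=\cR D_i$, so that $0\le y\le C$. Put $k=8\overline\alpha^2/\mu^2$ and $\Phi(y)=(e^{ky}-1)/k$. Then $y\le\Phi(y)\le ye^{ky}$. By \eqref{eq:IC}, the drift of $\Phi(y)$ is at least
\[
e^{ky}\Big(\rho y-D_i+\frac{k\mu^2}2\zeta_i[D_i]^2\Big)\ge\rho\Phi(y)-C\zeta_i[f_i]^2 .
\]
Apply It\^o's formula to $e^{-\rho t}\Phi(y)$ on $[\tau\wedge n,n]$ and let $n\to\infty$. This gives
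\begin{equation}\label{eq:infl}
\frac{\av{\ta_i^2}_\tau}{2\overline\alpha^2}\le\av{D_i}_\tau\le\E\big[e^{-\rho\tau}\Phi(y(\tau))\big]\le C\av{\zeta_i[f_i]^2}_\tau .
\end{equation}
Now \eqref{eq:E2} follows from \eqref{eq:energy} and $f_i^2\le C\chi_i$.

\smallskip
\emph{Step 4: proof of \eqref{eq:E1}.} To sum \eqref{eq:infl} over $i$ without losing a factor $N$, we isolate a part common to all the $f_i$. Put
\[
e_j=\big(bs_j+pw'(z_j)\big)\ta_j+\cE_jw,\qquad\bar e=\sum_je_j .
\]
By \eqref{eq:dynkin}, $\cR h_j=w(z_j)+\cR e_j$. Therefore
\[
\cR f_i=\sum_{j\ne i}w(z_j)+\cR\bar e+\cR[\cE_iv-e_i].
\]
Identify the coefficients of $\mu\,dW^i$ by means of \eqref{eq:z}:
\[
\zeta_i[f_i]=-p\sum_{j\ne i}w'(z_j)s_{ji}+\zeta_i[\bar e]+\zeta_i[\cE_iv-e_i].
\]
For the first term, \eqref{eq:bounds}, the Cauchy--Schwarz inequality and $\sum_js_j^{1+\eps}\le1$ give
\[
\sum_i\Big(\sum_{j\ne i}w'(z_j)s_{ji}\Big)^2\le C\sum_i\sum_{j\ne i}s_j^{1+\eps}s_{ji}^2=C\sum_js_j^{1+\eps}H_j\le CT .
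\]
For the other two, apply \eqref{eq:energy} once to $\bar e$ and once to each $\cE_iv-e_i$:
\[
\sum_i\av{\zeta_i[\bar e]^2+\zeta_i[\cE_iv-e_i]^2}\le C\Big\langle\bar e^{\,2}+\sum_i(\cE_iv-e_i)^2\Big\rangle\le C\Big\langle\Big(\sum_j\big(|e_j|+|\cE_jv|\big)\Big)^2\Big\rangle .
\]
By \eqref{eq:E} and \eqref{eq:bounds}, the inner sum is at most $C\sum_js_j|\ta_j|+CT$. Its square is at most $C\sum_js_j\ta_j^2+CT$, because $\sum_js_j=1$ and $T\le C$. Summing \eqref{eq:infl} with $\tau=0$ proves \eqref{eq:E1}. \qed

\subsection*{Proof of Theorem \ref{thm:ol}}

\emph{Existence.} By \eqref{eq:payoff}, a unilateral open-loop deviation changes $J_i$ and the potential $\langle\sum_j(h_j-\ell(a_j))\rangle$ by the same amount. The potential is maximized by a feedback that is Lipschitz in the log-stocks. This feedback yields a strong solution of \eqref{eq:state}, and the resulting control processes form an open-loop equilibrium.

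\smallskip
\emph{Proof of \eqref{eq:E2}.} In any equilibrium, let player $i$ switch at time $\tau$ to the Lipschitz feedback $a^\circ(z_i)$. This defines an open-loop strategy. The other controls and stocks do not change, so neither does $\chi_i$. Let $f_i'$ be the new value of $f_i$. By \eqref{eq:dec},
\[
\av{D_i}_\tau\le\av{f_i-f_i'}_\tau\le C\av{\chi_i}_\tau .
\]

\smallskip
\emph{Proof of \eqref{eq:E1}.} Up to a constant, $J_i=\langle\eta\ln\widetilde Q_p-\ell(a_i)\rangle$. The derivative of $\ln\widetilde Q_p$ with respect to $\ln Q_i$ is $s_i$. By Fubini's theorem, the derivative of $J_i$ from $a_i$ towards another effort $a_i'$ is
\[
\av{\big(\eta\cR s_i-\ell'(a_i)\big)(a_i'-a_i)}\le0 .
\]
Take $a_i'=\hat a(\eta\cR s_i)$. Since $0\le\eta\cR s_i\le b$, we have $\eta\cR s_i=\ell'(a_i')$, and strict convexity forces $a_i=a_i'$. Now \eqref{eq:dynkin} with $\varphi=\lambda$ gives
\[
|\ta_i|\le C|\eta\cR s_i-\lambda(z_i)|=C\big|\cR[p\ta_i\lambda'(z_i)+\cE_i\lambda]\big| .
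\]
By \eqref{eq:energy} and \eqref{eq:bounds}, $\av{\ta_i^2}\le C\av{s_i^2(\ta_i^2+\chi_i)}$. Summing over $i$ gives \eqref{eq:E1}. \qed

\subsection*{Proof of Lemma \ref{lem:two}}

For $0<\delta<1$, let $\Gamma_t$ be the event that at time $t$ some pair $j\ne k$ satisfies
\[
\min(s_j,s_k)>\delta(1-s_j-s_k).
\]

\emph{Step 1: a bound outside $\Gamma_t$.} We always have $H_j\le4H$. Indeed, $H_j\le H/(1-s_j)^2$ settles the case $s_j\le1/2$, and otherwise $H_j\le1\le4s_j^2$.

Label the locations so that $s_1$ is the largest share. Outside $\Gamma_t$ we have $s_j\le\delta(1-s_1)$ for all $j\ne1$. Hence $H_1\le\delta$, and
\[
\Pi:=\sum_js_j^{1+\eps}H_j\le H^{\frac{1+\eps}2}(4H)^{\frac{1-\eps}2}\delta^{\frac{1+\eps}2}+4\delta^\eps H\le6\delta^\eps H .
\]
Since $|\bar a_j|\le\sqrt{H_j}\,|a|$, the Cauchy--Schwarz inequality gives $T\le\sqrt\Pi\,|a|+\Pi$. As $T\le C$ everywhere,
\begin{equation}\label{eq:T}
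T\le C\delta^{\eps/2}(H+|a|^2)+C\mathbf 1_{\Gamma_t}.
\end{equation}

\smallskip
\emph{Step 2: the probability of $\Gamma_t$ without effort.} Let $\PP^*$ be the measure on $\mathcal F_t$ obtained by removing all efforts with Girsanov's theorem. Under $\PP^*$, the shares at time $t$ are proportional to $\omega_j\xi_j$. The $\xi_j$ are independent lognormal variables with mean $1$ and $\E^*\xi_j^{1+\eps}=e^{\sigma^2\eps(1+\eps)t/2}$. Put
\[
M_t=e^{\sigma^2\eps(1+\eps)t/2}\sum_j\omega_j^{1+\eps}.
\]
Once $\max_j\omega_j\le1/20$, we can split the locations into four groups, each of initial weight at least $1/5$. Call a group \emph{light} if its sum of $\omega_j\xi_j$ is below $1/10$.

The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum Y_j|^{1+\eps}\le2\sum\E|Y_j|^{1+\eps}$ for independent centred variables $Y_j$. With Markov's inequality, it shows that a given group is light with probability at most $CM_t$. By independence, two or more groups are light with probability at most $CM_t^2$.

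Suppose that at most one group is light. Then any pair $j,k$ misses some group that is not light. On $\Gamma_t$, two of the variables $\omega_j\xi_j$ must therefore exceed $\delta/10$. By independence and Markov's inequality, this has probability at most $C_\delta M_t^2$. Using \eqref{eq:eps}, Jensen's inequality and \eqref{eq:small}, we obtain
\begin{equation}\label{eq:rare}
\int_0^\infty e^{-\rho t}\PP^*(\Gamma_t)\,dt\le C_\delta\Big(\sum_j\omega_j^{1+\eps}\Big)^2\le C_\delta\sum_j\omega_j^{1+2\eps}=o(r).
\end{equation}

\smallskip
\emph{Step 3: restoring the efforts.} On $\mathcal F_t$, the relative entropy of the true law $\PP$ with respect to $\PP^*$ is $(2\mu^2)^{-1}\E\int_0^t|a|^2\,dt'$. The entropy inequality, applied to $n\mathbf 1_{\Gamma_t}$ with $n\ge1$, gives
\[
n\,\PP(\Gamma_t)\le\frac1{2\mu^2}\E\int_0^t|a|^2\,dt'+e^n\PP^*(\Gamma_t).
\]
Integrate against $e^{-\rho t}dt$, and use \eqref{eq:T} and \eqref{eq:rare}. For fixed $\delta$ and $n$,
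\[
\av T\le C\big(\delta^{\eps/2}+n^{-1}\big)S+o(r).
\]
Since $\delta$ and $n$ are arbitrary, $\av T=o(S)$. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

\emph{Step 1: $\av{|\ta|^2}=o(S)$.} Choose $z_0$ such that $Cs(z_0)\le1/2$ for the constant in \eqref{eq:E1}. Let $\tau_j$ be the first time at which $z_j\ge z_0$. In \eqref{eq:E1}, absorb on the left the contribution of $s_j\ta_j^2$ before $\tau_j$. This is legitimate because all terms are finite for each $N$. Then \eqref{eq:E2} gives
\begin{equation}\label{eq:big}
\av{|\ta|^2}\le C\sum_j\av{\chi_j}_{\tau_j}+C\av T .
\end{equation}
The drift and the quadratic variation density in \eqref{eq:z} are bounded uniformly in $N$. So on $\{\tau_j<\infty\}$, the conditional mean of $|z_j(\tau_j+t)-z_j(\tau_j)|$ is at most $C(1+t)$. By Markov's inequality, for $n\ge1$,
\begin{equation}\label{eq:stay}
\av{\mathbf 1_{\{z_j<z_0-n\}}}_{\tau_j}\le\frac Cn\,\E e^{-\rho\tau_j}.
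\end{equation}
Take one value of $n$ with $C/n\le1/(2\rho)$. Then $\langle s_j^2\rangle\ge s(z_0-n)^2\,\E e^{-\rho\tau_j}/(2\rho)$, and hence
\[
\sum_j\E e^{-\rho\tau_j}\le C\av H .
\]
For arbitrary $n\ge1$ we also have
\[
\chi_j\le C\mathbf 1_{\{z_j<z_0-n\}}+s(z_0-n)^{-2}s_j^{1+\eps}\chi_j .
\]
Inserting the last three displays in \eqref{eq:big} gives $\av{|\ta|^2}\le Cn^{-1}\av H+C_n\av T$. By Lemma~\ref{lem:two}, and since $n$ is arbitrary, $\av{|\ta|^2}=o(S)$. It follows that
\begin{equation}\label{eq:cross}
\Big\langle\sum_js_j|\ta_j|\Big\rangle\le\av H^{1/2}\av{|\ta|^2}^{1/2}=o(S).
\end{equation}

\smallskip
\emph{Step 2: $S=O(r)$.} Let $\phi$ be one of $s^2$, $\phi^\circ$ and $\ell(a^\circ)$. Apply \eqref{eq:dynkin} at time $0$ to $\varphi=G_{a^\circ}\phi$. Lemma~\ref{lem:ode}(i) and \eqref{eq:E} give
\[
\sum_j\big|\av{\phi(z_j)}-\varphi(z_j(0))\big|\le C\Big\langle\sum_js_j|\ta_j|+T\Big\rangle=o(S).
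\]
By Lemma~\ref{lem:ode}(ii) and \eqref{eq:small}, we conclude that
\begin{equation}\label{eq:onebody}
\sum_j\big|\av{\phi(z_j)}-\Lambda_{a^\circ}(\phi)\psi(\omega_j)\big|=o(S).
\end{equation}
The choice $\phi=s^2$ yields $\av H=O(r)+o(S)$. Since $|a|^2\le2|\ta|^2+CH$, we get $S=O(r)+o(S)$. Therefore $S=O(r)$, and \eqref{eq:Ma} follows from Step 1.

\smallskip
\emph{Step 3: costs and payoffs.} We have
\[
|\ell(a_j)-\ell(a^\circ(z_j))|\le C(s_j|\ta_j|+\ta_j^2).
\]
So \eqref{eq:Mb} follows from \eqref{eq:Ma}, \eqref{eq:cross} and \eqref{eq:onebody} with $\phi=\ell(a^\circ)$. Likewise $h_j=\phi^\circ(z_j)+bs_j\ta_j$ gives $\langle\sum_jh_j\rangle=Kr+o(r)$. Together with \eqref{eq:payoff} and \eqref{eq:Mb}, this proves \eqref{eq:Mc}. The last assertion holds because $L>0$ and $\ell(a)$ is comparable to $a^2$ on $I$. \qed

\subsection*{Proof of Corollary \ref{cor:rate}}

Theorem~\ref{thm:main} holds along every sequence satisfying \eqref{eq:small}. Its error terms are therefore uniform over equilibria and over initial stocks in a fixed compact subset of $(0,\infty)$. For such stocks all $\omega_j$ are comparable to $1/N$, so $\max_i\psi(\omega_i)=o(r)$. Part (i) follows from $N\psi(1/N)=r_N$.

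For (ii), we have
\[
N^\beta r=\frac{N^{-1}\sum_jq_j^{p(1+\beta)}}{\big(N^{-1}\sum_jq_j^p\big)^{1+\beta}} .
\]
By the law of large numbers and boundedness, the average of this ratio over $(q_j)_{j\ne i}$ converges to the stated ratio of moments, uniformly in $q_i$. A second-order Taylor expansion of the logarithm shows that the same average of $U_i$ is $U(q_i,m)+O(1/N)$. Since $\beta<1$, the claim follows. \qed

\end{document}
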